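\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sg}{sg}
\DeclareMathOperator{\cl}{cl}
\newcommand{\dn}{\mathrm{dn}}
\newcommand{\up}{\mathrm{up}}

\begin{document}
\title{On the optimal cost of high-order multilevel minimization\\
for nonconvex elliptic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the cost of computing a stationary point of a nonconvex semilinear
elliptic system, discretized on a grid with $n$ nodes in dimension two or three.
The potential is smooth in the unknown and may vary arbitrarily from node to node.
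We construct a lower level model of high order that is globally accurate. It is
assembled once, and the nonconvex iteration never returns to the fine grid. The
resulting method reaches a residual $\epsilon$ in $n+\epsilon^{-4/3}$ operations,
up to logarithms, a polynomial in the strength of the nonlinearity, and a factor
$\epsilon^{-O(1/q)}$, where $q$ is the order. Under the strong exponential time
hypothesis and standard cryptographic assumptions, no algorithm improves the
exponent $4/3$, even for quartic potentials with two components. At the accuracy
$\epsilon=h^2$ of the usual schemes, almost linear cost is therefore attainable
for all systems in three dimensions. It is also attainable for scalar equations in
the plane, whereas planar systems have complexity $n^{4/3}$.
\end{abstract}

\section{Introduction}

We study how much arithmetic is needed to find a stationary point of a discretized
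nonconvex elliptic energy, and we give a high-order multilevel method of optimal
cost. Our starting point is the work of Calandra, Gratton, Riccietti and Vasseur
\cite{CGRV}, who combined regularized models of order $q$ with the recursive
strategy of \cite{GST}.

Regularized Taylor models of order $q$ bring the gradient below $\epsilon$ after
$O(\epsilon^{-(q+1)/q})$ evaluations \cite{NP,Birgin}, and this count is optimal
\cite{CDHS}. It leaves out the minimization of the models. Moreover, each
evaluation costs at least $n$ operations, so no choice of $q$ turns it into a bound
better than $n/\epsilon$. First-order methods have cheap steps, but need about
$\epsilon^{-5/3}$ of them even on very smooth functions \cite{guilty,Zhou}.

The remedy proposed in \cite{CGRV} is to move the work to a coarse level. The
experiments reported there, on a semilinear equation in the unit square, show
savings in floating point operations. The complexity theorem, however, only says
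that coarse steps preserve the one-level iteration bound, and recent analyses are
of the same kind \cite{PRS,TV}. This is far from the goal of multigrid \cite{Brandt},
which is to reach the discretization error at a cost proportional to $n$. The
classical nonlinear theory, for instance \cite{Xu}, works near a nondegenerate
solution and does not cover the search for one. The known hardness results for
stationary points \cite{BR,HZ,FGHS} do not settle the matter either, since they
concern exponentially small tolerances and objectives without elliptic structure.

\paragraph{Our contributions}
We consider systems $-\Delta u+\nabla W_x(u)=0$ with $k$ components in dimension
$d\in\{2,3\}$, where the derivatives of the nonconvex potentials $W_x$ are bounded
by $\lambda$. We count all operations, including those spent on subproblems.
Theorem~\ref{teo_upper} gives a method of cost
\[
O\Big((\lambda\epsilon^{-1/q})^{c}\,\big(n\log^c n+\epsilon^{-4/3}\big)\Big),
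\]
with $c$ independent of $q$. The size of the grid and the length of the nonconvex
iteration are thus added instead of multiplied. The role of high order is to reduce
the number of passes over the fine grid to an arbitrarily small power of
$1/\epsilon$. For scalar equations, Theorem~\ref{teo_scalar} replaces $4/3$ by $1$.

For systems the exponent $4/3$ cannot be lowered. Theorem~\ref{teo_red} encodes a
verifiable computation of length $T$ in a two-component quartic system with
tolerance close to $T^{-3/4}$. Theorem~\ref{teo_lower} deduces a lower bound for all
algorithms whose cost is polynomial in $\lambda$. It is the only one of the four
theorems that uses a complexity assumption, and some such assumption is unavoidable
(Remark~\ref{rem_np}). For systems at accuracy $\epsilon=h^p$, almost linear cost is
then possible if and only if $p\le 3d/4$. For $p=2$ the optimal costs are as
follows, up to arbitrarily small changes of the exponents.
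\begin{center}
\begin{tabular}{c|cc}
 & scalar equations & systems\\ \hline
$d=2$ & $n$ & $n^{4/3}$\\
$d=3$ & $n$ & $n$
\end{tabular}
\end{center}
We know of no earlier matching bounds for these problems.

Several ingredients come from elsewhere. Splitting the inverse Laplacian with the
heat kernel and eliminating the short-range part are the ideas of Ewald summation
and of renormalization \cite{Polchinski}. Related coarse models appear in nonlinear
Galerkin methods \cite{MT} and in localized multiscale methods \cite{MP,LP}. Our
cubic step compares the third derivative with the Hessian, as is done in
\cite{AG,Nesterov}, and the scalar result adapts monotone iteration
\cite{Sattinger}. In the lower bound, verifiable lines and the hybrid argument come
from \cite{BPR}, and their use for continuous local search from \cite{HY}. The
simulation of gates by penalties follows \cite{BR,FGHS}. A recursive construction
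with registers, similar in spirit to Section~\ref{sec_quartic}, is used for oracle
lower bounds in \cite{Wu}.

Section~\ref{sec_problem} describes the problem and two tools for polynomial models.
Section~\ref{sec_method} presents the multilevel method and Section~\ref{sec_conv}
analyses it. The lower bound is proved in Section~\ref{sec_lower}, with two lemmas
deferred to the appendix. Section~\ref{sec_concl} concludes.

\section{Nonconvex elliptic problems and high-order models}\label{sec_problem}

\subsection{Problem definition}

Fix $d\in\{2,3\}$ and $k\ge1$. Let $h\le 1/4$ be a power of two,
$\Omega_h=h\mathbb Z^d\cap(0,1)^d$ and $n=|\Omega_h|$. We write $|\cdot|$ for the
Euclidean norm. For $u,v:\Omega_h\to\R^k$ we set
$\langle u,v\rangle=h^d\sum_x u(x)\cdot v(x)$, $\|u\|^2=\langle u,u\rangle$ and
$\|u\|_\infty=\max_x|u(x)|$. Let $A$ be the $(2d+1)$-point negative Laplacian with
zero boundary values, acting on each component. The objective and its gradient are
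\begin{equation}\label{pb}
f(u)=\tfrac12\langle u,Au\rangle+h^d\sum_{x\in\Omega_h}W_x(u(x)),
\qquad \nabla f(u)=Au+W'(u),
\end{equation}
where $W'(u)(x)=\nabla W_x(u(x))$. For $0<\epsilon<1$, we call $u$
\emph{$\epsilon$-stationary} if $\|\nabla f(u)\|_\infty\le\epsilon$.

\begin{assumption}\label{ass_W}
Each $W_x:\R^k\to\R$ is of class $C^{q+1}$, and there is a known $\lambda\ge1$ such that
\begin{enumerate}
\item[(i)] $\|\nabla^jW_x(\xi)\|\le\lambda$ for $1\le j\le q+1$ and $|\xi|\le3$;
\item[(ii)] $\xi\cdot\nabla W_x(\xi)\ge|\xi|$ for $|\xi|\ge1$.
\end{enumerate}
\end{assumption}

After scaling, this covers Ginzburg--Landau potentials with bounded sources. No
regularity in $x$ and no nondegeneracy of solutions is required. We count bit
operations on a random access machine. We assume that $W_x$ and $\nabla W_x$ can be
evaluated to $b$ digits at cost $O((b+\log(\lambda n))^3)$, as is the case for
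polynomials of fixed degree.

We shall use the following facts. The matrix $A$ has the orthonormal eigenvectors
$e_\nu(x)=2^{d/2}\prod_i\sin(\pi\nu_ix_i)$, $1\le\nu_i<1/h$, with eigenvalues
$\mu_\nu\in[4|\nu|^2,\pi^2|\nu|^2]$. Functions of $A$ can therefore be applied by
fast sine transforms. Since $\sum_\nu|\nu|^{-4}<\infty$,
\begin{equation}\label{l2linf}
\|(A+\mu)^{-1}v\|_\infty\le C\|v\|\qquad(\mu\ge0).
\end{equation}
Let $Y_t$ be the random walk whose coordinates independently jump by $+h$ and by
$-h$, each at rate $h^{-2}$. Then $e^{-tA}$ is the transition matrix of this walk,
killed at the boundary. For $|\theta|h\le1$ the free walk satisfies
\begin{equation}\label{mgf}
\mathbb E\,e^{\theta(Y_t-Y_0)_i}=e^{2t(\cosh\theta h-1)/h^2}\le e^{2t\theta^2}.
\end{equation}

\subsection{Construction and minimization of polynomial models}

All our models are obtained from function values.

\begin{lemma}\label{lem_interp}
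Let $j\ge2$, and let $g$ be of class $C^j$ with $\|\nabla^jg\|\le L$ on the cube
$|b|_\infty\le j\sigma$ of $\R^K$. Suppose that the values of $g$ at the points
$\sigma\beta$, $\beta\in\mathbb N^K$, $|\beta|_1<j$, are known with error at most
$L\sigma^j$. Then the polynomial $\tilde g$ of degree less than $j$ that
interpolates these data satisfies
\[
|g-\tilde g|+\sigma|\nabla g-\nabla\tilde g|\le C_jK^jL\sigma^j
\qquad\text{for } |b|_\infty\le2\sigma .
\]
\end{lemma}

\begin{proof}
Newton's formula $\tilde g(b)=\sum_{\beta}\Delta^\beta g(0)\binom{b/\sigma}{\beta}$,
with forward differences of spacing $\sigma$, reproduces polynomials of degree less
than $j$. We may thus subtract from $g$ its Taylor polynomial at $0$. Then
$|g|+\sigma|\nabla g|\le C_jK^{j/2}L\sigma^j$, and all data are $O(L\sigma^j)$. The
formula has at most $(K+1)^{j-1}$ terms, and each basis function is $O(1)$ with
gradient $O(1/\sigma)$.
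\end{proof}

We do not need to minimize a cubic model globally. The following alternative suffices.

\begin{lemma}\label{lem_cubic}
Let $\varrho=1/(864m^2)$ and $\gamma=\varrho^2/2400$. Given a cubic polynomial $p$ on
$\R^m$ with rational coefficients, one can compute in polynomial time a step $s$
with $|s|\le2$ such that
\[
p(s)\le p(0)-\gamma\qquad\text{or}\qquad|\nabla p(s)|\le2 .
\]
\end{lemma}

\begin{proof}
Let $H=\nabla^2p(0)$. If $H+\frac12I$ is not positive definite, symmetric Gaussian
elimination yields $v$ with $1\le|v|\le2$ and $v^THv\le-\frac12$. As
$p(v)+p(-v)-2p(0)=v^THv$, one of $\pm v$ is a suitable step.

Otherwise, elimination and scaling yield a rational matrix $Z$ for which
$D=Z^T(H+I)Z$ is diagonal with entries in $[\frac14,1]$. In particular
$\|Z\|\le\sqrt2$. Write
\[
\hat p(t)=p(Zt)-p(0)+\tfrac12|Zt|^2=g^Tt+\tfrac12t^TDt+\tfrac16T[t]^3 .
\]
Suppose that $|T[t]^3|\ge24$ at one of the vectors $t=(\pm e_i\pm e_j\pm e_l)/3$,
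formed from the coordinate basis. The odd part $o$ of $\hat p$ satisfies
$o(t)-2o(t/2)=T[t]^3/8$, so $|o(t)|\ge1$ or $|o(t/2)|\ge1$. Hence
$\hat p\le-\frac12$ at one of $\pm t,\pm t/2$, and we return its image under $Z$.

In the remaining case, polarization gives $|T_{ijl}|\le108$. Thus
$\frac18I\preceq\nabla^2\hat p\preceq\frac98I$ on the ball $|t|\le\varrho$. If
$|g|\ge\varrho/16$, a negative multiple $t$ of $g$ with
$\varrho/32\le|t|\le\varrho/16$ has $\hat p(t)\le-\frac7{16}|t|^2\le-\gamma$.
If $|g|<\varrho/16$, the minimizer $t^*$ of $\hat p$ on the ball satisfies
$|t^*|\le8|g|<\varrho/2$. It is interior, so $\nabla p(Zt^*)=-Zt^*$, which has norm
less than $1$. The iteration $t\leftarrow t-\nabla\hat p(t)$, started at $0$, stays
in the ball and contracts towards $t^*$ by the factor $7/8$. Polynomially many
iterations with polynomially many digits give $|\nabla p(Zt)|\le2$.
\end{proof}

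\section{A high-order multilevel method}\label{sec_method}

The lower level model of \cite{CGRV} agrees with $f$ to order $q$ at one point, and
has to be rebuilt when the iterate moves. We impose high-order agreement cell by
cell instead. On a small cell every relevant coarse function is close to a constant,
so a short list of expansion points serves the whole run.

\subsection{Preliminaries and notations}

At a node where $|u|$ is maximal we have $u\cdot Au\ge0$. By
Assumption~\ref{ass_W}(ii), every $\epsilon$-stationary point therefore satisfies
$\|u\|_\infty<1$. This allows us to truncate the potentials. Let $\chi$ be a cutoff
equal to $1$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\zeta$ be nondecreasing, zero
on $[0,1]$ and of slope $1$ on $[2,\infty)$. Both are piecewise polynomials of class
$C^{q+1}$. We replace $W_x$ by
\begin{equation}\label{trunc}
\chi(|\xi|)\,(W_x(\xi)-W_x(0))+C\lambda\,\zeta(|\xi|).
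\end{equation}
For large $C$, condition (ii) still holds, so the $\epsilon$-stationary points are
unchanged. After multiplying $\lambda$ by a constant, (i) holds on all of $\R^k$.

Let $N$ be the least power of two with $N\ge\max\{N_0,\lambda,\epsilon^{-4/q}\}$,
where $N_0=N_0(k,q)$ is large. We set
\[
\ell=N^{-4},\qquad \Theta=2q\log_2N,\qquad \tau=(\ell/\Theta)^2,\qquad
\bar\nu=\Theta^2/\ell .
\]
Thus $e^{-\Theta}\le N^{-2q}$ and $\lambda\tau\le1/100$. In this section and the next,
constants $C$ may depend on $k$ and $q$, but \emph{the exponent in $N^{O(1)}$ depends
only on $k$}. We assume $q\ge q_0$, where $q_0$ is large in terms of $k$.

We split the inverse of $A$ into a short-range part and a smooth part:
\[
A^{-1}=S+G,\qquad S=\int_0^\tau e^{-tA}\,dt,\qquad G=\int_\tau^\infty e^{-tA}\,dt .
\]
Both matrices have nonnegative entries, and $\|Sv\|_\infty\le\tau\|v\|_\infty$.
A coarse vector is a family $a=(a_\nu)$ with $a_\nu\in\R^k$ and
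$|\nu|_\infty\le\bar\nu$. Its dimension is $m\le N^{13}$. The prolongation, the
restriction and an auxiliary norm are
\[
Pa=\sum_\nu\big(e^{-\tau\mu_\nu}/\mu_\nu\big)^{1/2}a_\nu e_\nu,\qquad R=P^*,\qquad
|a|_*^2=\sum_\nu\mu_\nu|a_\nu|^2 .
\]
The omitted frequencies have $\tau\mu_\nu\ge4\Theta^2$. Expanding in eigenvectors
gives $\|Pa\|\le|a|$ and
\begin{equation}\label{transfer}
|a|_*\le N^5|a|,\qquad |Rv|_*\le\|v\|,\qquad\|(G-PR)v\|_\infty\le CN^{-2q}\|v\| .
\end{equation}
We also regard $Pa$ as a trigonometric polynomial on $\R^d$. The Cauchy--Schwarz
inequality and the bound $\sum_\nu|\nu|^{-4}\min\{1,|\nu|^2t^2\}\le Ct$ give
\begin{equation}\label{holder}
\sup|Pa|\le C\sum_\nu\mu_\nu^{-1/2}|a_\nu|\le C|a|_*,\qquad
|Pa(x)-Pa(x')|\le C|a|_*\,|x-x'|^{1/2}.
\end{equation}

\subsection{Construction of the lower level model}

For a grid function $y$, let $U=U(y)$ be the unique solution of
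\begin{equation}\label{smooth}
U=y-SW'(U).
\end{equation}
The right-hand side is a contraction in the maximum norm, and its iteration is our
nonlinear smoother. We define $\rho=\rho(y)=W'(U)$ and
\[
E_x(y)=W_x(U(x))+\tfrac12\rho(x)\cdot(S\rho)(x),\qquad E(y)=h^d\sum_xE_x(y).
\]
Since $dE=\langle\rho,dU+S\,d\rho\rangle=\langle\rho,dy\rangle$, we have
$\nabla E=\rho$. The lower level objective is
\begin{equation}\label{fH}
f^H(a)=\tfrac12|a|^2+E(Pa)+\big(|a|_*^2-4\lambda^2\big)_+^5 .
\end{equation}
The last term keeps the iterates in a set where \eqref{holder} is useful.

If $h>\sqrt\tau$, then $n=N^{O(1)}$, and we evaluate $f^H$ directly. Otherwise we
tabulate $E$ as follows. Partition $[0,1)^d$ into half-open cubes $Q$ of side $\ell$,
and let $Q^*$ be the concentric cube of side $3\ell$. Let $T_\beta$ run through the
tensor Chebyshev polynomials of $Q^*$ with degree at most $100\Theta^2$ in each
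variable. For $\xi\in N^{-1}\mathbb Z^k$ with $|\xi|\le N^2$, and for coefficients
$b_\beta\in\R^k$, put
\[
y_{Q,\xi,b}=\one_{Q^*}\Big(\xi+\sum_\beta b_\beta T_\beta\Big),\qquad
g_{Q,\xi}(b)=h^d\sum_{x\in Q}E_x(y_{Q,\xi,b}).
\]
The vector $b$ has only $K=O(\log^6N)$ entries. Let $\tilde g_{Q,\xi}$ be the
interpolant of Lemma~\ref{lem_interp} with $j=q$ and $\sigma=\Theta/N$.

Given $a$ and a cell $Q$, round the value of $Pa$ at the centre of $Q$ to a point
$\xi$ of $N^{-1}\mathbb Z^k$. Write the Taylor polynomial of $Pa$ of degree
$100\Theta^2$ at that centre as $\xi+\sum_\beta b_\beta T_\beta$. The \emph{lower level
model} $\tilde f^H(a)$ is \eqref{fH} with $E(Pa)$ replaced by
$\sum_Q\tilde g_{Q,\xi}(b)$. Once the polynomials $\tilde g_{Q,\xi}$ are stored, its
evaluation does not involve the fine grid.

\subsection{Step computation}

Let $c_1,c_2$ be constants depending on $k$, to be fixed in Section~\ref{sec_compl}.
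Let $r$ be the largest power of two not exceeding $\epsilon^{1/3}N^{-c_2}$, and let
$\kappa=4N^{c_1}r^4/\gamma$, with $\gamma$ from Lemma~\ref{lem_cubic}. The method is
Algorithm~\ref{algo}. Only its first and last steps use the fine grid.

\begin{algorithm}
\caption{Multilevel minimization with a global lower level model of order $q$}\label{algo}
\begin{algorithmic}[1]
\STATE \textbf{Model construction:} compute all polynomials $\tilde g_{Q,\xi}$. Set $a=0$.
\REPEAT
\STATE \textbf{Cubic model:} let $\tilde g$ be the interpolant of
$b\mapsto\tilde f^H(a+b)$ from Lemma~\ref{lem_interp}, with $j=4$ and $\sigma=r$.
\STATE \textbf{Step:} apply Lemma~\ref{lem_cubic} to $p(s)=\tilde g(rs)/\kappa$.
Replace $a$ by $a+rs$, rounded to multiples of $N^{-2q}$.
\UNTIL{$|\nabla p(s)|\le2$}
\STATE \textbf{Prolongation:} solve \eqref{smooth} with $y=Pa$ and return
$u=-A^{-1}\rho(Pa)$.
\end{algorithmic}
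\end{algorithm}

\section{Convergence theory}\label{sec_conv}

The analysis has three parts. We show that $E$ is smooth and almost local, so that
the tables are accurate. We then relate stationarity on the two levels, and finally
we count the operations.

\subsection{Global accuracy of the lower level model}

\begin{lemma}\label{lem_local}
With respect to the maximum norm, the derivatives of orders $1,\dots,q$ of $\rho$ and
of each $E_x$ are bounded by $C\lambda$. If $h\le\sqrt\tau$, then
\begin{equation}\label{local}
|E_x(y)-E_x(y')|\le C\lambda\max_{x'}e^{-|x'-x|_\infty/\sqrt\tau}\,|y(x')-y'(x')| .
\end{equation}
\end{lemma}

\begin{proof}
The derivatives of $U\mapsto SW'(U)$ up to order $q$ are bounded by
$\lambda\tau\le1/100$. Repeated differentiation of \eqref{smooth} therefore bounds
the derivatives of $U(y)$ by $C$. The first claim follows from the chain rule and
from $\|\rho\|_\infty\le\lambda$.

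Fix $x$, and denote the weighted maximum norm in \eqref{local} by $\|\cdot\|_x$.
By \eqref{mgf},
$\mathbb E\exp(|Y_t-Y_0|_\infty/\sqrt\tau)\le2de^2\le45$ for $t\le\tau$. Hence
$\|Sv\|_x\le45\tau\|v\|_x$, and \eqref{smooth} gives
$\|U(y)-U(y')\|_x\le2\|y-y'\|_x$. The values of $U$, $\rho/\lambda$ and $S\rho$ at
$x$ thus change by at most $2\|y-y'\|_x$, which proves \eqref{local}.
\end{proof}

\begin{lemma}\label{lem_table}
The model can be constructed in $N^{O(1)}n\log^{O(1)}n$ operations. For every $a$
with $|a|_*\le4\lambda$, it can then be evaluated in $N^{O(1)}$ operations, and
\[
|\tilde f^H(a)-f^H(a)|\le N^{2-q}.
\]
\end{lemma}

\begin{proof}
We may assume $h\le\sqrt\tau$. Let $y=Pa$ and fix a cell $Q$. Along a vector $v$ with
$|v|_\infty\le3\ell/2$, the $j$-th derivative of $y$ is at most
$C\lambda(\pi d\bar\nu|v|_\infty)^j\le C\lambda(15\Theta^2)^j$, by \eqref{holder}.
The Taylor polynomial of degree $100\Theta^2$ therefore differs from $y$ by at most
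$N^{-2q}$ on $Q^*$. By \eqref{holder} again, $|\xi|\le C\lambda\le N^2$, and this
polynomial stays within $C\lambda\ell^{1/2}+C/N\le C/N$ of $\xi$ on $Q^*$. A
Chebyshev coefficient is at most $2^d$ times the supremum of the function, so
$|b|_\infty\le\sigma$.

For $x\in Q$, the weight in \eqref{local} is at most $e^{-\Theta}$ outside $Q^*$.
It follows that
\[
|E_x(y)-E_x(y_{Q,\xi,b})|\le C\lambda^2N^{-2q}.
\]
Lemma~\ref{lem_local} also gives $\|\nabla^qg_{Q,\xi}\|\le C\lambda K^{q/2}\ell^d$.
We apply Lemma~\ref{lem_interp} and sum over the $\ell^{-d}$ cells. The total error
is at most
\[
C\lambda^2N^{-2q}+C\lambda K^{2q}\Theta^qN^{-q}\le N^{2-q},
\]
because $K$ and $\Theta$ are bounded by powers of $\log N$ and $N\ge N_0$.

There are $N^{O(1)}$ pairs $(Q,\xi)$, each with at most $(K+1)^q\le N$ interpolation
nodes. Each value needs $O(q\log N)$ iterations of \eqref{smooth} on the whole grid,
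with $S$ applied by sine transforms. The transforms are orthogonal and the iteration
is a contraction, so $O(q\log N+\log n)$ digits suffice. One evaluation of
$\tilde f^H$ takes $N^{O(1)}$ operations on numbers with $O(\log^3N)$ digits.
\end{proof}

\subsection{Relating stationarity on the two levels}

\begin{lemma}\label{lem_levels}
\begin{enumerate}
\item[(i)] We have $f^H\ge f^H(0)-\lambda^2/2$, and $f^H(a)\le f^H(0)$ implies
$|a|_*\le3\lambda$. For $|a|_*\le4\lambda$, the derivatives of $f^H$ of orders
$1,\dots,4$ are bounded by $N^{O(1)}$.
\item[(ii)] If $|\nabla f^H(a)|\le N^{-5}$, then $u=-A^{-1}\rho(Pa)$ satisfies
$\|\nabla f(u)\|_\infty\le N^7|\nabla f^H(a)|+N^{-q}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $\|\nabla E\|\le\lambda$, we have $E(Pa)\ge E(0)-\lambda|a|$. Hence
\[
f^H(a)-f^H(0)\ge-\lambda^2/2+(|a|_*^2-4\lambda^2)_+^5 ,
\]
which gives the first two claims of (i). The third follows from
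Lemma~\ref{lem_local}, \eqref{transfer} and \eqref{holder}.

For (ii), note that $\nabla f^H(a)_\nu=(1+\theta\mu_\nu)a_\nu+(R\rho)_\nu$, where
$\theta\ge0$ comes from the penalty. By \eqref{transfer},
$|a|_*\le|R\rho|_*+|\nabla f^H(a)|_*\le2\lambda$. Thus $\theta=0$, and
\[
U(Pa)-u=Pa+G\rho=P\nabla f^H(a)+(G-PR)\rho .
\]
Finally $\nabla f(u)=W'(u)-W'(U(Pa))$, whose norm is at most
$\lambda\|U(Pa)-u\|_\infty$. We conclude by \eqref{transfer} and \eqref{holder}.
\end{proof}

\subsection{Worst-case complexity}\label{sec_compl}

\begin{theorem}\label{teo_upper}
There are constants $c$ and $q_0$, depending only on $k$, with the following property.
If Assumption~\ref{ass_W} holds with $q\ge q_0$, Algorithm~\ref{algo} returns an
$\epsilon$-stationary point of \eqref{pb} after
\[
O\Big((\lambda\epsilon^{-1/q})^{c}\,\big(n\log^cn+\epsilon^{-4/3}\big)\Big)
\]
operations. The implied constant depends only on $k$ and $q$.
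\end{theorem}

\begin{proof}
Suppose that the current iterate satisfies $f^H(a)\le f^H(0)$. If $c_2\ge12$, the
cube of radius $4r$ around $a$ lies in $\{|\cdot|_*\le4\lambda\}$. Since
$\epsilon^{4/3}\ge N^{-q/3}$, we have $N^{2-q}\le r^4$ as soon as $q_0$ is large in
terms of $c_2$. Lemmas~\ref{lem_interp}, \ref{lem_table} and \ref{lem_levels}(i) then
provide $c_1$, independent of $c_2$, such that
\begin{equation}\label{cubicerr}
|f^H(a+b)-\tilde g(b)|+r\,|\nabla f^H(a+b)-\nabla\tilde g(b)|\le N^{c_1}r^4
\qquad(|b|\le2r).
\end{equation}
Rounding the iterate changes $f^H$ and its gradient by at most
$N^{O(1)-2q}\le r^4$.

If the loop does not stop, $\tilde g$ decreases by at least
$\gamma\kappa=4N^{c_1}r^4$, so $f^H$ decreases by at least $r^4$. The hypothesis on
$a$ is therefore maintained, and there are at most
$1+\lambda^2/r^4=N^{O(1)}\epsilon^{-4/3}$ iterations. Each costs $N^{O(1)}$ by
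Lemmas~\ref{lem_cubic} and \ref{lem_table}.

When the loop stops, \eqref{cubicerr} gives $|\nabla f^H(a)|\le N^{c_3}r^3$ with
$c_3$ independent of $c_2$. For large $c_2$, Lemma~\ref{lem_levels}(ii) yields
$\|\nabla f(u)\|_\infty\le\epsilon/2$. It suffices to compute $u$ with error
$h^2\epsilon/(100\lambda)$, which costs $N^{O(1)}n\log^{O(1)}n$. The bound follows
from $N=O(\lambda\epsilon^{-4/q})$.
\end{proof}

\subsection{Scalar equations}

For $k=1$ the lower level problem can be made to inherit the comparison principle.
A slowly growing bias protects this property from the errors of the model.

\begin{theorem}\label{teo_scalar}
For $k=1$, there is an algorithm that satisfies Theorem~\ref{teo_upper} with
$\epsilon^{-1}$ in place of $\epsilon^{-4/3}$.
\end{theorem}

\begin{proof}
The potentials \eqref{trunc} are affine for $\xi\ge3$ and for $\xi\le-3$. Let
$\omega$ be a $C^{q+1}$ piecewise polynomial with $\omega=\xi^2/2$ on $[-3,3]$,
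$0\le\omega''\le1$, and $\omega''=0$ outside $[-4,4]$. Replace $A$ by $A+\lambda$
and $W_x$ by the concave function $W_x-\lambda\omega$. This only adds a restoring
force for $|\xi|>3$, so the $\epsilon$-stationary points are unchanged. After
multiplying the bound $\lambda$ by a constant, all previous estimates remain valid.
As $S$ is nonnegative, $\rho(y)$ is now nonincreasing in $y$ for the pointwise order.

Let $e=e_{(1,\dots,1)}>0$, so that $|e_\nu|\le\nu_1\cdots\nu_d\,e$. Summing over the
omitted frequencies gives $|(G-PR)\rho|\le N^{-q}e$. Define $a^\circ$ by
$Pa^\circ=e$. For a large constant $c_4$, set $\beta=\epsilon^2N^{-2c_4}$ and
$\bar t=\lceil N^{c_4}/\epsilon\rceil$. Starting from the constant function
$\rho_{-1}=-\lambda$, compute approximations
\[
a_t\approx-R\rho_{t-1}-2t\beta a^\circ\quad(0\le t\le\bar t),
\qquad\text{where } y_t=Pa_t,\quad\rho_t=\rho(y_t).
\]
They satisfy $|a_t|_*\le2\lambda$, so $R\rho_t=\nabla f^H(a_t)-a_t$. We obtain this
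vector from the tables by \eqref{cubicerr} with $r^4\approx N^{2-q}$. The error is
$N^{O(1)-3q/4}$. Since $\epsilon^2\ge N^{-q/2}$, for large $q_0$ we get
\[
|y_t+G\rho_{t-1}+2t\beta e|\le\beta e\quad\text{pointwise},\qquad\text{hence}\qquad
y_{t+1}-y_t\le-G(\rho_t-\rho_{t-1}).
\]
As $\rho_0\ge\rho_{-1}$ and $G$ is nonnegative, induction gives
$y_0\ge y_1\ge\cdots$.

The functions $y_t$ are bounded by $C\lambda$. For some $1\le t\le\bar t$, the sum
$h^d\sum_x|y_t-y_{t-1}|$ is therefore at most $C\lambda/\bar t$. This difference
involves only $m$ eigenvectors, so $\|y_t-y_{t-1}\|_\infty\le N^{O(1)}/\bar t$. Then
\[
|\nabla f^H(a_t)|\le|R(\rho_t-\rho_{t-1})|+N^{O(1)}\bar t\beta
\le N^{O(1)-c_4}\epsilon .
\]
We select the iterate with the smallest computed gradient and apply
Lemma~\ref{lem_levels}(ii).
\end{proof}

\section{Optimality of the complexity bound}\label{sec_lower}

We now show that a system with two components can be forced to carry out a long
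computation. We first encode the computation in a quartic polynomial whose variables
have very different sizes, and then realize this polynomial as an elliptic energy.
The notation of Sections~\ref{sec_method} and \ref{sec_conv} is no longer in force.

\subsection{Verifiable lines}

\begin{definition}
A \emph{verifiable line} of length $T$ consists of a string $v_0$ and Boolean circuits
$\mathsf S,\mathsf V$. The strings $v_{t+1}=\mathsf S(t,v_t)$ are required to satisfy,
for $0\le t\le T$, that $\mathsf V(t,v)=1$ if and only if $v=v_t$. The \emph{size}
$s\ge\log_2T$ is the length of the description. The task is to find $v_T$.
\end{definition}

\begin{assumption}\label{ass_hard}
\begin{enumerate}
\item[(i)] For every $\gamma>0$ there is $w$ such that no bounded-error randomized
algorithm decides $w$-SAT with $v$ variables in time $O(2^{(1-\gamma)v})$.
\item[(ii)] There exist an injective length-doubling pseudorandom generator and an
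indistinguishability obfuscator, both secure against circuits of polynomial size.
\end{enumerate}
\end{assumption}

Part (i) is the randomized strong exponential time hypothesis \cite{IP}. An
indistinguishability obfuscator is an efficient randomized transformation of circuits
that preserves their function, and whose outputs on two equivalent circuits of equal
size are computationally indistinguishable. A construction from well-studied
assumptions is given in \cite{JLS}. We use Assumption~\ref{ass_hard} only through the
next lemma, proved in Appendix~\ref{app_line}.

\begin{lemma}\label{lem_line}
Under Assumption~\ref{ass_hard}, for no $c$ and $\gamma>0$ is there a randomized
algorithm that finds $v_T$, with probability at least $2/3$, in time
$O(s^cT^{1-\gamma})$.
\end{lemma}

\subsection{From a line to a graded quartic}\label{sec_quartic}

\begin{definition}
Let $F$ be a polynomial in at most $X$ variables $\xi_\alpha$, each of which has an
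\emph{amplitude} $a_\alpha\in[2^{-X},1]$. We call $F$ \emph{$X$-graded} if
\begin{enumerate}
\item[(i)] each monomial has degree at most four and at most two variables, and the
coefficient of a monomial containing $\xi_\alpha$ has modulus at most $Xa_\alpha^4$;
\item[(ii)] the monomials of degree four are nonnegative multiples of
$\xi_\alpha^2\xi_\beta^2$, and the coefficient of $\xi_\alpha^4$ is at least
$a_\alpha^4/X$.
\end{enumerate}
A point $\xi$ is \emph{balanced} if $|\partial_\alpha F(\xi)|\le a_\alpha^4/X$ for all
$\alpha$. We call $F$ \emph{bipartite} if its variables form two classes and no
monomial contains two distinct variables of the same class.
\end{definition}

It is convenient to build a smooth function first. A \emph{network} of size $\Xi\ge2$
has at most $\Xi$ inputs and gates. A gate computes $\sigma(t)$, where $t$ is either
one input or an affine function of earlier gates. Here $\sigma$ is an explicit
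piecewise polynomial with support in $[-\Xi,\Xi]$ and $C^2$ norm at most $\Xi$. The
output is affine in the gates, and all affine coefficients are bounded by $\Xi$.
All our networks have depth bounded by an absolute constant. Since gate values are
bounded, functions applied to them can be cut off outside the relevant range.
Products are obtained from $4tt'=(t+t')^2-(t-t')^2$. The following lemma is proved
in Appendix~\ref{app_lift}.

\begin{lemma}\label{lem_lift}
From a network $\phi(r)$ of size $\Xi$ one can compute, in time $\Xi^{O(1)}$, a quartic
$Q(r,y)$ whose number of variables and coefficients are bounded by $\Xi^{O(1)}$. Its
monomials have at most two variables, and those of degree four are nonnegative
multiples of products of two squares. Moreover, for an absolute constant $c_0$:
\begin{enumerate}
\item[(i)] if $|\partial_{y_l}Q+\theta_ly_l|\le1$ for all $l$, with some
$\theta_l\ge0$, then $|y|\le\Xi^{O(1)}$ and
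$\sign(r_i)\,\partial_{r_i}Q\ge-\Xi^{O(1)}$ for all $i$;
\item[(ii)] if $|\nabla_yQ|\le\Xi^{-c_0}$, then $|\nabla_rQ-\nabla\phi(r)|\le1/\Xi$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem_graded}
Fix $\eta\in(0,1)$. From a verifiable line one can compute, in time $s^{O(1)}$, a
bipartite $X$-graded polynomial with $X=s^{O(1)}$ and
$\min_\alpha a_\alpha\ge T^{-(1+\eta)/4}s^{-O(1)}$. At every balanced point, certain
designated variables lie within $1/4$ of the digits of $v_T$, written as $\pm1$.
The exponents depend only on $\eta$.
\end{lemma}

\begin{proof}
The construction has $J$ levels. Each level advances along the line by calling the
next level $M$ times, and stores the answers in $M$ registers. The energy of a level
needs to be only slightly more than $M$ times that of the next. By padding, we may
assume that $s$ is large.

\smallskip\noindent\emph{Step 1: records.}
Extend the line to all $t<2^{2s}$ by repeating $v_T$. Let $\mathsf w_t$ list all wire
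values of a circuit of fan-in two that computes $\mathsf V(t,v)$, $t+1$ and
$\mathsf S(t,v)$, at the input $(t,v_t)$. Pad its length to a power of two
$s_1=s^{O(1)}$. Each bit of $\mathsf w_{t+1}$ is a function of at most two bits among
$\mathsf w_t$ and the earlier bits of $\mathsf w_{t+1}$.

For $\theta=ts_1+i$ with $0\le i<s_1$, the \emph{record} $z_\theta\in\{\pm1\}^{s_2}$
consists of $i$, of $\mathsf w_t$, and of the first $i$ bits of $\mathsf w_{t+1}$
padded with $-1$. It displays its time $\theta$ in binary. Being a record is a
conjunction of conditions on $O(\log s)$ bits each, and each bit of $z_{\theta+1}$
depends on $O(\log s)$ bits of $z_\theta$. Addition has circuits of constant depth.
Hence the successor map, and the predicate $B_\Delta(z,z')$ that $z'$ is the record
whose time exceeds that of $z$ by $\Delta$, have circuits of constant depth and size
$s^{O(1)}$, made of negations and unbounded disjunctions.

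Let $\chi$ be a nondecreasing $C^2$ piecewise polynomial, equal to $0$ below $1/3$ and
to $1$ above $2/3$. Let $\sg:\R\to[-1,1]$ be a similar function, equal to $\pm1$ on
$\pm[\frac12,\frac32]$ and compactly supported. We read each input bit through
$(1+\sg)/2$, and we replace negation by $t\mapsto1-t$ and disjunction by $\chi$ of the
sum. The circuits become networks with values in $[0,1]$. They are exact whenever
all inputs are within $1/2$ of $\pm1$.

\smallskip\noindent\emph{Step 2: the energy.}
Let $M$ be a power of $16$, chosen below, and let $J$ be minimal with $M^J\ge s_1T$.
Put $\Delta_j=M^{J-j}$. The variables are registers $r_{j,i}\in\R^{s_2}$ for
$1\le j\le J$, $0\le i\le M$, together with $r_{J+1,0}$. The register $r_{1,0}=z_0$ is
held fixed.

Let $\omega(t)$ equal $(|t|-1)^2$ for $\frac12\le|t|\le\frac32$, be at least $1/4$
elsewhere, and be constant for large $|t|$. With $\psi(t)=(1-4t)_+^3$, define for
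$1\le i\le M$
\[
\alpha_{j,i}=\psi\Big(\sum_l\omega\big((r_{j,i})_l\big)+1-B_{i\Delta_j}(r_{j,0},r_{j,i})\Big),
\qquad\beta_{j,i}=\chi(\alpha_{j,i}).
\]
If $|r_{j,0}-z_\theta|_\infty\le\frac12$ and $\theta+M\Delta_j\le M^J$, then for all
values of $r_{j,i}$
\begin{equation}\label{funnel}
\alpha_{j,i}=\psi\big(|r_{j,i}-z_{\theta+i\Delta_j}|^2\big).
\end{equation}
Indeed, both sides vanish unless $r_{j,i}$ is within $1/2$ of this record in every
coordinate, and then they agree. Thus $\beta_{j,i}$ tells whether register $i$ holds
the right record.

Level $j$ sends its latest record down and its final record up:
\[
\dn_j=\sum_{i=0}^{M-1}(\gamma_i-\gamma_{i+1})\sg(r_{j,i}),\qquad
\up_j=\beta_{j,M}\sg(r_{j,M}).
\]
Here $\gamma_0=1$ and $\gamma_i=\chi(\sum_{l=i}^{M-1}\beta_{j,l})$ for $1\le i\le M$.
Let $\up_{J+1}$ be the successor network applied to $r_{J+1,0}$, with outputs rescaled
to $[-1,1]$. All these signals lie in $[-1,1]^{s_2}$. A register is attracted to a
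signal $o$ by the term
\[
\Gamma(r,o)=\tfrac12|r|^2-\cl(r)\cdot o .
\]
The function $\cl$ acts on each coordinate, is compactly supported, equals the
identity on $[-2,2]$, and satisfies $|\cl|\le3$ and $|\cl'|\le1$.

The arguments of $\chi$ in the $\gamma_i$ are monotone in $i$, and $\chi'$ has bounded
variation. Hence $\sum_i|\partial(\gamma_i-\gamma_{i+1})/\partial\beta_{j,l}|=O(1)$.
There is therefore a power of two $L=s^{O(1)}$, \emph{independent of $M$}, with
$L\ge\max\{16,3\sqrt{s_2}\}$ and the following properties. The Jacobians of
$\alpha_{j,i}$ and $\up_j$ have norm at most $L$. The Jacobian of $\dn_j$ has norm at
most $L$ with respect to each $r_{j,i}$, $i\ge1$, and at most $ML$ with respect to
$r_{j,0}$.

Choose $M$ minimal with $M^\eta\ge16L^4$, and set
\[
\Lambda=16ML^4\le M^{1+\eta},\qquad w_j=\Lambda^{-j},\qquad
w_j'=\frac{w_j}{L^3},\qquad w_j''=\frac{w_{j+1}}{ML^3},
\]
\[
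\Psi=\sum_{j=1}^J\Big[-w_j\sum_{i=1}^M\alpha_{j,i}+w_j'\,\Gamma(r_{j+1,0},\dn_j)
+w_j''\sum_{i=1}^M\Gamma(r_{j,i},\up_{j+1})\Big].
\]

\smallskip\noindent\emph{Step 3: its approximate stationary points.}
We claim that
\begin{equation}\label{claim}
|\nabla_{r_{j,i}}\Psi|\le w_j''/4\ \text{ for all free registers}
\quad\Longrightarrow\quad|r_{1,M}-z_{M^J}|\le1/4 .
\end{equation}

We first go down the levels. Suppose that $|r_{j,0}-z_{\theta_j}|_\infty\le\frac14$ and
$\theta_j+M\Delta_j\le M^J$, which holds for $j=1$ with $\theta_1=0$. If
$\alpha_{j,i}\in[\frac13,\frac23]$, then \eqref{funnel} gives
$|\nabla_{r_{j,i}}\alpha_{j,i}|\ge1$, a contribution of norm at least $w_j$ to the
gradient. The other contributions have total norm at most
\[
w_j'L^2+w_j''L+w_{j-1}''ML^2\le3w_j/L ,
\]
which contradicts the hypothesis. So every $\beta_{j,i}$ is $0$ or $1$, and $\dn_j$
and $\up_j$ are locally constant in $r_{j,1},\dots,r_{j,M}$.

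Let $i_j$ be the largest $i\le M-1$ with $\beta_{j,i}=1$, or $0$ if there is none.
Then $\dn_j=z_{\theta_{j+1}}$, where $\theta_{j+1}=\theta_j+i_j\Delta_j$ satisfies
$\theta_{j+1}+M\Delta_{j+1}\le M^J$. The gradient in $r=r_{j+1,0}$ contains the term
$w_j'(r-\cl'(r)\,\dn_j)$, with a coordinatewise product. The other terms and the
tolerance add up to at most
\[
w_{j+1}ML+w_{j+1}'ML^2+w_j''ML^2+w_{j+1}''/4\le2w_{j+1}ML=w_j'/8 .
\]
Hence $|r|_\infty<2$, so $\cl'(r)=1$ and $|r-z_{\theta_{j+1}}|\le\frac18$. This
continues the induction to $j=J+1$.

We now go back up. We have $\up_{J+1}=z_{\theta_{J+1}+1}$. Suppose that
$\up_{j+1}=z:=z_{\theta_{j+1}+\Delta_j}$. This is the record expected in the register
$r=r_{j,i_j+1}$, whose gradient is
\[
-2w_j\psi'(|r-z|^2)(r-z)+w_j''\big(r-\cl'(r)z\big).
\]
If $|r|_\infty>2$, the first term vanishes and the second has norm at least $w_j''$,
which is excluded. Otherwise the norm is at least $w_j''|r-z|$, since $\psi'\le0$.
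Thus $|r-z|\le\frac14$. As $\psi(\frac1{16})>\frac13$, we get $\beta_{j,i_j+1}=1$, and
the maximality of $i_j$ forces $i_j+1=M$. Therefore $\up_j=z_{\theta_j+M\Delta_j}$.
At $j=1$ we obtain \eqref{claim}. Note that $z_{M^J}$ contains $v_T$.

\smallskip\noindent\emph{Step 4: passage to a quartic.}
The $j$-th bracket in $\Psi$ is a diagonal quadratic form plus $w_j\phi_j$, where
$\phi_j$ is a network in the registers of levels $j$ and $j+1$. Let $\Xi=s^{O(1)}$
bound the sizes of these networks, with $\Xi\ge16\Lambda^3$. Replace each $\phi_j$ by
its quartic $Q_j$ from Lemma~\ref{lem_lift}. Give the amplitude $w_j^{1/4}$ to the
coordinates of the registers $r_{j,i}$ and to the auxiliary variables of $Q_j$.
Finally add $\vartheta\sum_\alpha a_\alpha^4\xi_\alpha^4$, and call the result $F$.

Suppose that $|\partial_\alpha F|\le a_\alpha^4/X$ for all $\alpha$.
Lemma~\ref{lem_lift}(i) bounds the auxiliary variables by $\Xi^{O(1)}$. Each register
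coordinate has a diagonal quadratic term with coefficient at least $a_\alpha^4/\Xi$,
so the second part of (i) bounds it too. These bounds do not depend on $\vartheta$.
We take $1/\vartheta$, and then $X$, to be large powers of $\Xi$. Then $F$ is
$X$-graded, and Lemma~\ref{lem_lift}(ii) gives
\[
|\nabla_{r_{j,i}}\Psi|\le(w_{j-1}+w_j)/\Xi+w_j''/8\le w_j''/4 .
\]
So \eqref{claim} applies at every balanced point. The smallest amplitude is
$\Lambda^{-(J+1)/4}\ge(M^2s_1T)^{-(1+\eta)/4}$.

\smallskip\noindent\emph{Step 5: two classes.}
Introduce a copy $\xi'_\alpha$ of each variable. In each monomial with two distinct
variables, replace one of them by its copy. Split each monomial in one variable
equally between the two copies, and add
$\Omega\sum_\alpha a_\alpha^4(\xi_\alpha-\xi_\alpha')^2$. Consider a point at which the
partial derivatives of the new polynomial are at most $a_\alpha^4/\hat X$.

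At a coordinate of largest modulus $Z$, the derivatives of the added term and of the
quartic monomials all have the sign of that coordinate. Hence
$2Z^3/X\le X^{O(1)}(1+Z^2)$, and $Z\le X^{O(1)}$ independently of $\Omega$. Each
equation now gives $|\xi_\alpha-\xi'_\alpha|\le X^{O(1)}/\Omega$. Adding the equations
of the two copies gives
$|\partial_\alpha F(\xi)|\le a_\alpha^4(2/\hat X+X^{O(1)}/\Omega)$. If $\Omega$, and
then $\hat X$, are large powers of $X$, the new polynomial is $\hat X$-graded and
$\xi$ is balanced for $F$.
\end{proof}

\subsection{From a graded quartic to an elliptic system}

Each variable becomes a long thin box, which we call a wire. The first component of
$u$ carries parallel wires and the second carries wires perpendicular to them.
Monomials are placed where wires cross. The difficulty is that the Laplacian couples
all wires, while their amplitudes may differ by exponentially large factors.

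\begin{theorem}\label{teo_red}
Fix $d\in\{2,3\}$ and $\eta\in(0,1)$, and let $k=2$. From a verifiable line one can
compute numbers $\lambda\le s^{O(1)}$, $h_0\ge s^{-O(1)}$ and
$\epsilon_0\ge T^{-3(1+\eta)/4}s^{-O(1)}$ with the following property. For each
$h\le h_0$ one can compute, in time $n(s\log n)^{O(1)}$, quartic potentials that
satisfy Assumption~\ref{ass_W} for every $q$, and such that $v_T$ is given by the
signs, at designated nodes, of any $\epsilon_0$-stationary point of \eqref{pb}.
\end{theorem}

\begin{proof}
Take $F$ from Lemma~\ref{lem_graded}, without its constant term. Increasing $X$
preserves its properties, so let $X$ be a large power of two. Put $b=1/(16X)$,
$\kappa=X^3$ and $h_0=1/\kappa$. Let $\delta$ be a large negative power of $X$, fixed
last, and let $\epsilon=\delta^2\min_\alpha a_\alpha^3$. Until $\delta$ is fixed, the
exponents in $X^{O(1)}$ do not depend on it.

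\smallskip\noindent\emph{The wires.}
Number the variables from $1$, and let $I=[b,1-b]$ and
$I_\alpha=[4\alpha b,(4\alpha+2)b]$. The wire $D_\alpha$ is the set of nodes in
$I\times I_\alpha\times I^{d-2}$ if $\xi_\alpha$ is in the first class, and in
$I_\alpha\times I^{d-1}$ if it is in the second. Let $D^c$ be the union of the wires
of class $c\in\{1,2\}$. Define
\[
\phi_\alpha=\kappa^2(A+\kappa^2)^{-1}\one_{D_\alpha},\qquad
\Phi_c=\kappa^2(A+\kappa^2)^{-1}\one_{D^c},\qquad V_c=\kappa^2\one_{D^c}/\Phi_c .
\]
Then $(A+\kappa^2-V_c)\Phi_c=0$, and $0<\phi_\alpha\le\Phi_c\le1$ for $\alpha$ in
class $c$.

The matrix $\kappa^2(A+\kappa^2)^{-1}$ gives the law of the killed walk at an
independent exponential time of rate $\kappa^2$. By \eqref{mgf}, the processes
$\exp(\pm\kappa(Y_t-Y_0)_i/2)$, set to zero after that time, are supermartingales.
The walk thus travels a distance $b$ in some coordinate before that time with
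probability at most
\[
\iota=6e^{-\kappa b/2}=6e^{-X^2/32}.
\]
Since $a_\alpha\ge2^{-X}$, we have $X^{O(1)}\iota\le\epsilon$ for large $X$. With
probability at least $2^{-d}$, the displacement in every coordinate is zero or points
towards the centre of the wire. Hence $\phi_\alpha\ge2^{-d}-\iota\ge1/9$ on
$D_\alpha$.

\smallskip\noindent\emph{The potentials.}
On a wire $D_\alpha$ of class $c$, write $\zeta_\alpha=u_c/(a_\alpha\Phi_c)$. For a
monomial $\mathfrak m$ of $F$, taken with its coefficient, let $D_{\mathfrak m}$ be
the intersection of the wires of its variables. As $F$ is bipartite, its volume
$|D_{\mathfrak m}|=h^d\#D_{\mathfrak m}$ is at least $b^d$. We set
\begin{equation}\label{hardW}
W_x(u)=\frac12\sum_{c=1}^2(\kappa^2-V_c(x))\,u_c^2
+\delta\sum_{\mathfrak m}\frac{\one_{D_{\mathfrak m}}(x)}{|D_{\mathfrak m}|}\,
\mathfrak m(\zeta).
\end{equation}
Let $g=(g_1,g_2)$ be the gradient in $u$ of the second term. The function $g_c$
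vanishes outside $D^c$.

Because $F$ is graded and of degree four, the second term has coefficients at most
$\delta X^{O(1)}$ as a polynomial in $u$, however small the amplitudes are. The
coefficient of $u_c^4$ is at least $\delta/X$ on $D^c$. With
$\hat u=(u_1\one_{D^1},u_2\one_{D^2})$, we obtain
\begin{equation}\label{sign}
\sign(u_c)\,g_c\ge\delta\big(|\hat u_c|^3/X-X^{O(1)}(1+|\hat u|^2)\big).
\end{equation}
We compute $\Phi_c$ by sine transforms and round the coefficients on the wires with
error at most $\iota$, keeping zero and nonnegative coefficients so. If these errors
are included in $g$, \eqref{sign} remains true.

Now let $u$ be $\epsilon$-stationary.

\smallskip\noindent\emph{Step 1: a bound independent of $\delta$.}
The pointwise inequality $A|u_c|\le\sign(u_c)Au_c$ gives
\begin{equation}\label{kato}
(A+\kappa^2-V_c)|u_c|+\sign(u_c)\,g_c\le\epsilon .
\end{equation}
Take the inner product with $\Phi_c$, which removes the first term, and sum over $c$.
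By \eqref{sign}, $h^d\sum_x|\hat u|^3\le X^{O(1)}(1+\|\hat u\|^2)$, so
$\|\hat u\|\le X^{O(1)}$. Next add the two inequalities \eqref{kato}. The sum of the
right-hand sides of \eqref{sign} is at least $-X^{O(1)}$, so
\[
(A+\kappa^2)(|u_1|+|u_2|)\le X^{O(1)}(1+|\hat u|).
\]
The inverse of $A+\kappa^2$ is nonnegative, and \eqref{l2linf} yields
$\|u\|_\infty\le X^{O(1)}$. The rounding errors now change the residual by less than
$\epsilon$, so from here on we use the exact potentials \eqref{hardW}, with a residual
of at most $2\epsilon$.

\smallskip\noindent\emph{Step 2: a single wire.}
Fix $\alpha$, of class $c$, and put
$u_\alpha=(A+\kappa^2)^{-1}\one_{D_\alpha}(V_cu_c-g_c)$. The other wires of this class
are at distance at least $2b$. On $D_\alpha$ we therefore have
$|u_c-u_\alpha|\le C\epsilon/\kappa^2$ and $|\Phi_c-\phi_\alpha|\le\iota$. The operator
$A_\alpha=A+\kappa^2-\kappa^2\one_{D_\alpha}/\phi_\alpha$ satisfies
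$A_\alpha\phi_\alpha=0$ and
\[
A_\alpha u_\alpha=\one_{D_\alpha}(e-g_c),\qquad
e=\kappa^2\Big(\frac{u_c}{\Phi_c}-\frac{u_\alpha}{\phi_\alpha}\Big),\qquad
|e|\le C\epsilon\ \text{ on }D_\alpha .
\]
The inner product with $\phi_\alpha$ gives
$|\langle g_c,\Phi_c\one_{D_\alpha}\rangle|\le C\epsilon$. By \eqref{hardW} and the
choice of $\epsilon$, this implies
\begin{equation}\label{avg}
\Big|\sum_{\mathfrak m}\ \operatorname*{mean}_{x\in D_{\mathfrak m}}\
\partial_\alpha\mathfrak m(\zeta(x))\Big|\le C\delta a_\alpha^4 .
\end{equation}

Define $\xi_\alpha$ so that $a_\alpha\xi_\alpha$ is the mean of $u_\alpha/\phi_\alpha$
over $D_\alpha$, and let $w=u_\alpha-a_\alpha\xi_\alpha\phi_\alpha$. Summation by parts
over the edges of $\Omega_h$, followed by the Poincar\'e inequality on the box
$D_\alpha$, gives
\[
\langle w,A_\alpha w\rangle=h^{d-2}\sum_{x\sim x'}\phi_\alpha(x)\phi_\alpha(x')
\Big(\frac{w(x)}{\phi_\alpha(x)}-\frac{w(x')}{\phi_\alpha(x')}\Big)^2
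\ge\frac4{81}\|w\one_{D_\alpha}\|^2 .
\]
Since $A_\alpha w=\one_{D_\alpha}(e-g_c)$, we get
$\|w\one_{D_\alpha}\|\le C\max_{D_\alpha}|e-g_c|$. Applying \eqref{l2linf} to
$(A+\kappa^2)w=\one_{D_\alpha}(\kappa^2w/\phi_\alpha+e-g_c)$ gives
$\|w\|_\infty\le C\kappa^2\max_{D_\alpha}|e-g_c|$.

Let $Z=\max\{1,\max_\beta\max_{D_\beta}|\zeta_\beta|\}$. Gradedness gives
$|g_c|\le\delta X^{O(1)}a_\alpha^3Z^3$ on $D_\alpha$. Consequently
\begin{equation}\label{flat}
|\zeta_\alpha(x)-\xi_\alpha|\le\delta X^{O(1)}a_\alpha^2Z^3\qquad(x\in D_\alpha).
\end{equation}

\smallskip\noindent\emph{Step 3: every wire respects its amplitude.}
Suppose that $Z>1$ is attained on $D_\alpha$. Step 1 gives $a_\alpha Z\le X^{O(1)}$.
For small $\delta$, the right-hand side of \eqref{flat} is then at most $Z/4$. So
$\zeta_\alpha$ has constant sign and modulus at least $Z/2$ on this wire. All quartic
monomials contribute to \eqref{avg} with that sign, and $\xi_\alpha^4$ contributes at
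least $a_\alpha^4Z^3/(2X)$. The monomials of lower degree contribute at most
$X^{O(1)}a_\alpha^4Z^2$. Hence $Z\le X^{O(1)}$.

Now \eqref{flat} reads $|\zeta_\alpha-\xi_\alpha|\le\delta X^{O(1)}$ on every wire, and
\eqref{avg} gives $|\partial_\alpha F(\xi)|\le\delta X^{O(1)}a_\alpha^4$ for every
$\alpha$. We fix $\delta$ so small that $\xi$ is balanced and
$|\zeta_\alpha-\xi_\alpha|\le1/4$. By Lemma~\ref{lem_graded}, the signs of $u$ on the
designated wires spell $v_T$.

Finally, $u\cdot\nabla W_x(u)\ge2|u|^2-R^2$ for some integer $R=X^{O(1)}$. Indeed, a
component is confined by $\kappa^2u_c^2/2$ off its wires and by \eqref{sign} on them.
The potentials $\xi\mapsto R^{-2}W_x(R\xi)$ satisfy Assumption~\ref{ass_W} with
$\lambda=X^{O(1)}$, and the theorem holds with $\epsilon_0=\epsilon/R$.
\end{proof}

\subsection{The optimal exponent}

We can now state the lower bound. It applies to all algorithms, whatever their order,
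hierarchy of levels or subproblem solver.

\begin{theorem}\label{teo_lower}
Let Assumption~\ref{ass_hard} hold. Fix $d\in\{2,3\}$, $k\ge2$ and $p>3d/4$, and let
$\epsilon=h^p$. For no $c$ and $\theta<4/3$ is there a randomized algorithm that finds
an $\epsilon$-stationary point of \eqref{pb}, with probability at least $2/3$, in time
$O(\lambda^c\epsilon^{-\theta})$ for all explicitly given quartic potentials
satisfying Assumption~\ref{ass_W}.
\end{theorem}

\begin{proof}
Given a line, apply Theorem~\ref{teo_red}. If $k>2$, add the squares of the extra
components to the potentials. Take the largest admissible $h\le h_0$ with
$h^p\le\epsilon_0$. Then $1/\epsilon\le T^{3(1+\eta)/4}s^{O(1)}$ and
$n\le\epsilon^{-d/p}$. Building the potentials and running the algorithm finds $v_T$
in time $s^{O(1)}\epsilon^{-\max\{\theta,d/p\}}$. Since $\max\{\theta,d/p\}<4/3$, a
small $\eta$ makes this $s^{O(1)}T^{1-\gamma}$ with $\gamma>0$, contradicting
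Lemma~\ref{lem_line}.
\end{proof}

Writing the output already costs $n$ operations. Theorems~\ref{teo_upper},
\ref{teo_scalar} and \ref{teo_lower} therefore give the following classification.

\begin{corollary}
Let $\epsilon=h^p$ with $p>0$. Let $\theta^*$ be the infimum of the $\theta$ for which,
for some $q$ and $c$, an algorithm solves all problems satisfying
Assumption~\ref{ass_W} in time $O(\lambda^cn^\theta)$. If $k=1$, then
$1\le\theta^*\le\max\{1,p/d\}$. If $k\ge2$, then
\[
1\le\theta^*\le\max\Big\{1,\frac{4p}{3d}\Big\},
\]
and the upper bound is an equality under Assumption~\ref{ass_hard}.
\end{corollary}

\begin{remark}\label{rem_np}
By Lemmas~\ref{lem_interp} and \ref{lem_table}, an approximate stationary point of
$f^H$ can be described and checked, from the tables alone, in $N^{O(1)}$ operations.
If $\mathrm P=\mathrm{NP}$, it can be found at a polynomially related cost, and then
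$\theta^*=1$ for every $p$. An unconditional proof that $\theta^*>1$ would thus
separate $\mathrm P$ from $\mathrm{NP}$.
\end{remark}

\section{Conclusions}\label{sec_concl}

For semilinear elliptic systems, we have proved savings of the kind sought in
\cite{CGRV} and identified their limit. A lower level model of high order separates
the nonconvex iteration from the fine grid, at the price of a factor
$\epsilon^{-O(1/q)}$. The remaining term $\epsilon^{-4/3}$ is, under
Assumption~\ref{ass_hard}, a property of the problem class, and neither higher order
nor further levels can reduce it.

These results concern exponents. We have not optimized $c$ or $q_0$, and we make no
claim about the practical performance of Algorithm~\ref{algo}. The lower bound applies
to algorithms whose cost is polynomial in $\lambda$, and does not describe the limit
$\epsilon\to0$ for one fixed problem. The optimal power of $1/\epsilon$ for scalar
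equations, and the extension to unstructured meshes and quasilinear energies, remain
open.

\appendix

\section{Proof of Lemma~\ref{lem_line}}\label{app_line}

We use the obfuscated chain of \cite{BPR}, and cut it wherever a formula is satisfied.
Suppose that an algorithm as in the lemma exists, with $\gamma<1$. Let $\varphi$ be a
$w$-CNF formula with $v$ variables and let $T=2^v$. We identify assignments with the
integers $0,\dots,T-1$. The security parameter is $\mathfrak n=\lceil T^\beta\rceil$,
for a small constant $\beta>0$.

Let $\mathsf G$ be the generator of Assumption~\ref{ass_hard}(ii). It yields a
puncturable pseudorandom function
$\mathsf F_K:\{0,\dots,T\}\to\{0,1\}^{\mathfrak n}$; see \cite{SW}. This means that,
for each $t$, one can derive from $K$ a punctured key that evaluates $\mathsf F_K$
everywhere except at $t$, and given which $\mathsf F_K(t)$ is indistinguishable from a
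uniform string.

Consider the circuit $\mathsf C$ that accepts $(t,z)$ exactly when $t\le T$ and
$z=\mathsf F_K(t)$. If it accepts, $t<T$, and $t$ does not satisfy $\varphi$, it also
outputs $\mathsf F_K(t+1)$. We pad $\mathsf C$ to the size of the largest circuit
below and obfuscate it. The obfuscated circuit serves as both $\mathsf V$ and
$\mathsf S$, with $v_0=\mathsf F_K(0)$. For large $v$ the size is
$s=\mathfrak n^{O(1)}$, with an exponent independent of $w$. We run the algorithm up
to its time bound, and declare $\varphi$ unsatisfiable if the circuit accepts the
output at time $T$. For small $\beta$ this takes time $O(T^{1-\gamma/2})$.

If $\varphi$ is unsatisfiable, the instance is a verifiable line, so the answer is
correct with probability at least $2/3$.

Suppose that $t_0$ satisfies $\varphi$. For $t_0\le j\le T$, let $\mathsf C_j$ be
$\mathsf C$ modified to reject all times in $(t_0,j]$. Then
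$\mathsf C_{t_0}=\mathsf C$, and $\mathsf C_T$ accepts nothing at time $T$. For $j<T$
the circuit $\mathsf C_j$ gives no successor at time $j$, so it uses
$\mathsf F_K(j+1)$ only in the acceptance test at time $j+1$. We pass from
$\mathsf C_j$ to $\mathsf C_{j+1}$ in four moves.
\begin{enumerate}
\item Use the key punctured at $j+1$, and replace that test by $\mathsf G(z)=y$, with
$y=\mathsf G(\mathsf F_K(j+1))$. The circuit is equivalent because $\mathsf G$ is
injective.
\item Replace $\mathsf F_K(j+1)$ in the definition of $y$ by a uniform string.
\item Replace $y$ by a uniform string of length $2\mathfrak n$.
\item Replace the circuit by $\mathsf C_{j+1}$. It is equivalent unless $y$ lies in
the range of $\mathsf G$, which has probability $2^{-\mathfrak n}$.
\end{enumerate}
The value $v_0$ can be computed from the punctured key. Since
$T\le\mathfrak n^{1/\beta}$, the whole experiment has size polynomial in
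$\mathfrak n$. Each move therefore changes its acceptance probability by a negligible
amount, by the security of the obfuscator in moves 1 and 4, of the punctured function
in move 2, and of the generator in move 3. Security against circuits makes this
uniform in $\varphi$ and $j$. There are at most $4T$ moves, so a satisfiable formula
is declared unsatisfiable with negligible probability. This contradicts
Assumption~\ref{ass_hard}(i). \qed

\section{Proof of Lemma~\ref{lem_lift}}\label{app_lift}

We first replace all gates by gates of a single rational type, and then enforce these
by quartic penalties.

Let $\sigma$ be a gate function. Both $\sigma$ and $\sigma'$ are H\"older continuous
with exponent $1/2$ and constant $2\Xi$. Convolution with the Poisson kernel of width
$a\le1$ therefore changes $\sigma$ by $O(\Xi\sqrt a)$ in $C^1(\R)$. A Riemann sum of
step $b$ for this convolution adds an error $O(\Xi^2b/a^3)$. Hence, for any fixed $c$,
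$\sigma$ is within $\Xi^{-c}$ in $C^1(\R)$ of a sum
\[
\sum_lc_l\,\operatorname{Re}\frac1{1+\mathrm i(t-t_l)/a},
\]
in which the number of terms, $1/a$, and the rational numbers $c_l,t_l$ are bounded
by $\Xi^{O(1)}$. The depth is bounded, and so are the second derivatives of the
original gates. By induction over the layers, this substitution changes $\nabla\phi$
by at most $\Xi^{O(1)-c}\le1/(2\Xi)$ for large $c$.

We now have a network $\tilde\phi$ with gates $z_l=1/(1+\mathrm i\,t_l)\in\mathbb C$.
For an \emph{input gate}, $t_l$ is an affine function of one coordinate of $r$. For an
\emph{inner gate}, $t_l=L_l(z)$ is a real affine function of earlier gates. The output
is a real affine function $L(z)$. Let $y$ consist of the real and imaginary parts of
all $z_l$, and of the $t_l$ of the inner gates, all regarded as free variables. Define
\[
\varrho_l=(1+\mathrm i\,t_l)z_l-1,\qquad
\varsigma_l=t_l-L_l(z)\ \text{ (inner gates)},\qquad
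Q=L(z)+\Omega|e|^2,
\]
where $e=(\varrho,\varsigma)$ and $\Omega\ge1$. The identity
\[
|\varrho_l|^2=(1+t_l^2)|z_l|^2-2\operatorname{Re}z_l+2t_l\operatorname{Im}z_l+1
\]
shows that the monomials of $Q$ have the required form.

For fixed $r$, the map $y\mapsto e$ is a bijection. Its inverse $y=\mathcal Y(r,e)$ is
computed layer by layer from $t_l=L_l(z)+\varsigma_l$ and
$z_l=(1+\varrho_l)/(1+\mathrm i\,t_l)$. In particular $|y|\le\Xi^{O(1)}(1+|e|)$. The
first and second derivatives of $\mathcal Y$ are bounded by $(\Xi(1+|e|))^{O(1)}$,
uniformly in $r$.

To prove (i), let $\mathcal D=y\cdot\nabla_y$. Direct computation gives
\begin{align*}
\mathcal D|\varrho_l|^2&=2|\varrho_l|^2+2\operatorname{Re}\varrho_l\ge|\varrho_l|^2-1
&&\text{(input gates)},\\
\mathcal D|\varrho_l|^2&=|\varrho_l|^2+(1+3t_l^2)|z_l|^2+2t_l\operatorname{Im}z_l-1
\ge|\varrho_l|^2-2&&\text{(inner gates)},\\
\mathcal D\varsigma_l^2&=2\varsigma_l(\varsigma_l+L_l(0))\ge\varsigma_l^2-L_l(0)^2 .
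\end{align*}
The hypothesis of (i) implies $\mathcal DQ\le|y|_1$. Therefore
$\Omega(|e|^2-\Xi^{O(1)})\le\Xi^{O(1)}(1+|e|)$. So $|e|$ and $|y|$ are bounded by
$\Xi^{O(1)}$, with an exponent independent of $\Omega$. An input gate with
$t_l=(r_i-\bar t)/a$ contributes $2\Omega(t_l|z_l|^2+\operatorname{Im}z_l)/a$ to
$\partial_{r_i}Q$. This is a nonnegative multiple of $r_i$ plus a term bounded by
$\Omega\,\Xi^{O(1)}$. As $\Omega$ will be a power of $\Xi$, (i) follows.

Under the hypothesis of (ii), the same bound on $|e|$ holds. Put
$\hat\phi(r,e)=L(\mathcal Y(r,e))$, so that
$Q(r,\mathcal Y(r,e))=\hat\phi(r,e)+\Omega|e|^2$ and $\hat\phi(r,0)=\tilde\phi(r)$.
Differentiation gives
\[
2\Omega e+\nabla_e\hat\phi=(\partial_e\mathcal Y)^T\nabla_yQ,\qquad
\nabla_r\hat\phi=\nabla_rQ+(\partial_r\mathcal Y)^T\nabla_yQ .
\]
The first identity improves the bound on $e$ to $|e|\le\Xi^{O(1)}/\Omega$. The second
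then gives
\[
|\nabla_rQ-\nabla\tilde\phi(r)|\le\Xi^{O(1)}\big(1/\Omega+|\nabla_yQ|\big).
\]
This is at most $1/(2\Xi)$ when $\Omega$ is a large power of $\Xi$ and $c_0$ is large,
which proves (ii). \qed

\end{document}
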